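# Efficiency of inventory competition in a multi channel distribution system: The price of anarchy under independent log-concave demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the profit that is lost when a manufacturer's direct channel and any number of retailers choose their stocks separately. Primary demands are independent with log-concave densities, and an unserved customer tries at most one other channel. When wholesale prices equal production cost, the game is the classical competitive newsvendor game. We find its exact worst-case efficiency as a function of the fraction of a lost margin that other channels can recapture. With equal margins, every pure Nash equilibrium on every substitution network earns at least 3/4 of the integrated profit. It earns at least 25/27 if at most half of each channel's unserved customers switch. Both constants are best possible. For positive wholesale margins we give an explicit, though not exact, bound. Finally, a manufacturer who moves first, sets the wholesale prices as well as her stock, and selects among the retailers' equilibria earns at least $1/(3/2+\ln 2)\approx0.456$ of the integrated profit. This constant is best possible in the larger class of independent quasi-regular demands.

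## 1. Introduction

A manufacturer who sells both directly and through independent stores does not control most of the stock held in her distribution system. She can regain control through vendor managed inventory, coordinating contracts or acquisition. Each of these is costly, so she needs to know how much profit is at stake.

There are two sources of loss. A channel that adds a unit of stock keeps customers who would otherwise have gone to another channel, and this encourages overstocking. A retailer who pays a wholesale margin receives only part of the value of a sale, and this encourages understocking. The direction of both effects is well understood. Their size is harder to determine, because the equilibrium has no closed form and the integrated profit need not be concave.

In this paper the loss is bounded for the model of Hoseininia, Didehvar and Seyyed Esfahani (2009), with independent log-concave primary demands. The number of retailers, the substitution network and the holding costs are arbitrary, and the demand distributions may differ across channels.

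The main result, Proposition 1, gives the exact worst-case ratio of equilibrium profit to integrated profit when wholesale prices equal cost. With equal margins this ratio is 3/4. The worst case needs only one retailer with uniform demand, so larger networks never do worse. Proposition 2 shows that when the manufacturer takes a small share of the retail margins, the guarantee falls only by the order of the square of that share. Proposition 3 shows that a leader who also sets the wholesale prices, with ties resolved in her favor, earns more than 45% of the integrated profit.

Section 2 reviews earlier work and Section 3 describes the model. Section 4 states the results for the Nash and Stackelberg games, and Section 5 concludes. The proofs are in the appendices.

## 2. Literature review

Parlar (1988) introduces the stocking game between two substitutable products. Lippman and McCardle (1997) show that competition does not reduce industry inventory when all excess demand is reallocated. Mahajan and van Ryzin (2001) let customers choose dynamically among all available goods. In their symmetric model, overstocking drives total profit to zero as the number of firms grows. Netessine and Rudi (2003) treat any number of firms with one round of substitution. They prove that an equilibrium exists, give conditions for uniqueness, and show that the integrated objective need not be concave. Netessine and Zhang (2005) study how externalities among retailers interact with double marginalization. Boyaci (2005) examines both sources of loss for a manufacturer with a direct channel and one retailer, and designs coordinating contracts. Hoseininia et al. (2009) extend that model to many retailers and compare Nash and Stackelberg stocks. We use their model but none of their results.

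The worst-case approach to equilibria is due to Koutsoupias and Papadimitriou (1999). The work closest to ours is Perakis and Roels (2007), who bound the efficiency of price-only contracts in several supply chain structures, including some with competition. Chen, Jiang and Jasin (2026) give a tight bound for decentralized multi-product pricing. We know of no earlier sharp efficiency bound for channels that have their own random demands and are linked by an arbitrary substitution matrix.

Several tools are borrowed. Summing inequalities over players, and finding the worst case in a very small network, follow the pattern of Roughgarden (2003, 2015). Comparing two functions at the sign changes of a kernel is a classical device (Karlin and Novikoff, 1963). The name quasi-regular is from Feng and Jin (2024), who trace the condition to Hartline and Roughgarden and prove that order statistics preserve it. Lemma 5a is a form of known inequalities from reliability theory and logistic isoperimetry (Birnbaum, Esary and Saunders, 1961; Bobkov, 1996), and we prove it for completeness. Comparing a linear contract with first-best profit, as in Proposition 3, is familiar in contract theory (Alon et al., 2023).

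## 3. Modeling assumptions and notations

Channel $0$ belongs to the manufacturer, and channels $1,\dots,n$ belong to retailers. The production cost is $c$. Channel $j$ sells at price $p_j$, has holding cost $h_j>0$, and keeps the base stock level $S_j\ge0$. Retailer $i$ buys at the wholesale price $w_i$. We write

$$a_j=p_j-c>0,\qquad b_i=w_i-c,\qquad \beta_j=\frac{a_j}{a_j+h_j}.$$

As in Boyaci (2005) and Hoseininia et al. (2009), we work with the expected profit of one period.

The primary demands $X_0,\dots,X_n$ are independent and nonnegative, with densities and finite means. A fraction $\alpha_{jk}\ge0$ of the unserved primary customers of channel $j$ go to channel $k$, where $\alpha_{jj}=0$ and $\sum_k\alpha_{jk}\le1$. Customers substitute only once, and there is no shortage penalty. The excess demand, the inflow and the total demand of a channel are

$$Z_j=(X_j-S_j)^+,\qquad Y_j=\sum_k\alpha_{kj}Z_k,\qquad D_j=X_j+Y_j. \tag{1}$$

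We write $D_j(S)$ when the stock vector must be shown. Expected sales, expected leftovers and the in-stock probability are

$$V_j=E\min(S_j,D_j),\qquad L_j=E(S_j-D_j)^+,\qquad G_j=P(D_j\le S_j).$$

The total profit generated in channel $j$ is

$$\pi_j(S)=a_jV_j-h_jL_j=a_jS_j-\frac{a_j}{\beta_j}L_j. \tag{2}$$

The manufacturer and retailer $i$ receive

$$\Pi_0=\pi_0+\sum_{i=1}^n b_iV_i,\qquad \Pi_i=\pi_i-b_iV_i. \tag{3}$$

If all $b_i=0$, this is the game of Netessine and Rudi (2003), with underage costs $a_j$ and overage costs $h_j$.

The system profit is $W(S)=\sum_j\pi_j(S)$, and the integrated profit is $W^*=\max_S W(S)>0$. The maximum exists because expected sales are bounded while leftovers grow with the stock. The *efficiency* of $S$ is $W(S)/W^*$. The price of anarchy is the reciprocal of the worst equilibrium efficiency.

Two elementary facts are used throughout. First, if $P(D_j\le z_j)=\beta_j$, the newsvendor solution and (2) give

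$$U_j(S):=\max_z\pi_j(z,S_{-j})=a_jE[D_j\mid D_j\le z_j]. \tag{4}$$

Second, every maximizer $y$ of $W$ satisfies

$$G_j(y)\le\beta_j\qquad\text{for all }j. \tag{5}$$

Otherwise a small decrease in $y_j$ would raise $\pi_j$ without lowering the demand or the profit of any other channel.

We also use the standard fact that if a density is log-concave, then its distribution function is log-concave and its hazard rate is nondecreasing (Bagnoli and Bergstrom, 2005).

## 4. Analysis

### 4.1. The Nash game and the efficiency of Nash equilibrium

In the Nash game the prices are given and all stocks are chosen at the same time. Fix $\eta>0$ and consider two conditions.

*Condition A1.* $\sum_k\alpha_{jk}a_k\le\eta a_j$ for every channel $j$.

*Condition A2.* Each primary demand has a log-concave distribution function $F$. Its density $f$ is positive on an open interval and zero outside it, and $f^{-2/3}$ is convex on that interval.

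Every system satisfies A1 for some $\eta$. The condition says that other channels can recapture at most a fraction $\eta$ of the margin lost in a stock-out. With equal margins, $\eta$ can be taken as the largest fraction of a channel's unserved customers who switch, and $\eta=1$ is always valid.

Condition A2 holds for every log-concave density. It also holds for Pareto demands with finite mean, and for lognormal demands whose logarithm has variance at most $8/3$. It is preserved when the demand is conditioned to lie below a given level.

The worst case comes from the following example. A retailer with unit margin has uniform demand on $[0,1]$ and critical ratio $s$. The unit of stock at position $v$ earns him $1-v/s$. If he does not stock it, another channel earns $\eta(1-v)$. The equilibrium profit and the integrated profit are then

$$N(s)=\int_0^s\Big(1-\frac vs\Big)dv+\eta\int_s^1(1-v)\,dv,\qquad I(s)=\int_0^1\max\Big\{1-\frac vs,\ \eta(1-v)\Big\}dv.$$

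Define

$$e(\eta)=\inf_{0<s<1}\frac{N(s)}{I(s)},\qquad \delta=\frac1{e(\eta)}-1. \tag{6}$$

**Lemma 1.** The infimum in (6) is attained, $\delta>(\eta-1)^+$, and

$$e(\eta)=\begin{cases}1-2\eta s_\eta^2(1-s_\eta),\quad s_\eta=\dfrac{2}{3+\sqrt{8/\eta-7}},&0<\eta\le1,\\[3mm] \dfrac{4\eta-1}{4\eta^2},&\eta\ge1.\end{cases} \tag{7}$$

The next lemma shows that no other demand distribution makes the example worse.

**Lemma 2.** Let $X$ satisfy A2, and let $s=F(S)>0$. Then

$$\int_0^S\Big[\eta\big(1-F(x)\big)-\Big(1-\frac{F(x)}s\Big)\Big]^+dx\le\delta\Big(E[X\mid X\le S]+\eta E(X-S)^+\Big). \tag{8}$$

In a network, a channel also receives an inflow, and its excess demand is valued by channels that have other customers. Lemma 3 allows for both effects. Here $E_\sigma$ denotes expectation given $X\le\sigma$.

**Lemma 3.** Let $X$ satisfy A2. Suppose that $F(S)>0$, $F(\sigma)>0$, $g\ge0$, $\sigma+g\ge S$ and $S\le\tau\le\infty$. Then for every $y\ge0$,

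$$\eta E_\tau\Big[(\min(X,S)-y)^+-\delta(X-S)^+\Big]\le E_\sigma\Big[(X+g-y)^++\delta X+\delta g\,\mathbf 1\{X+g>y\}\Big]. \tag{9}$$

These inequalities can be added over an arbitrary network.

**Lemma 4.** Assume A1 and A2. If $0<G_j(S)\le\beta_j$ for every $j$, then $\sum_jU_j(S)\ge e(\eta)W^*$.

**Proposition 1.** Let $w_i=c$ for all retailers.

a. If the primary demands are independent and A1 and A2 hold, every pure Nash equilibrium $S$ satisfies
$$W(S)\ge e(\eta)\,W^*.$$

b. For every $\eta>0$ the constant is best possible, even with one retailer and uniform demands. For $\eta\le1$ it is also best possible among systems whose channels all have the same price, holding cost and uniform demand distribution.

c. With $\eta=1$, the efficiency can be arbitrarily close to zero if A2 is dropped. The same is true if independence is replaced by a jointly log-concave density.

Some values of the guarantee are as follows.

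| $\eta$ | $1/4$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|
| $e(\eta)$ | $125/128$ | $25/27$ | $3/4$ | $7/16$ |

Thus the competitive newsvendor game with equal margins and independent log-concave demands has price of anarchy exactly $4/3$. If at most half of each channel's unserved customers switch, competition loses at most $2/27$ of the integrated profit, however many firms there are.

We turn to positive wholesale margins. Fix $t\in[0,1)$.

*Condition A3.* $0\le b_i\le ta_i$ for every retailer, and $\sum_i\alpha_{0i}b_i\le ta_0$.

The first part limits the manufacturer's share of each retail margin to $t$. It implies the second part when A1 holds with $\eta\le1$. In general, A3 holds for some $t<1$ exactly when $c\le w_i<p_i$ and Condition C2 of Hoseininia et al. (2009) holds.

Write $\operatorname{odds}(q)=q/(1-q)$, and let $\xi$ be a random variable with $P(\xi\le o)=o/(1+o)$ for $o>0$. A nonnegative variable is *quasi-regular* if it is distributed as $Q(\xi)$, where $Q$ is nondecreasing and $Q(o)/o$ is nonincreasing. For a continuous distribution, this means that $\operatorname{odds}(F(x))/x$ is nondecreasing. A set $K\subset\mathbb R_+^{n+1}$ is *decreasing* if $x\in K$ and $0\le x'\le x$ imply $x'\in K$.

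**Lemma 5.**

a. Let the vector $X$ have independent quasi-regular coordinates, and let $K$ be a decreasing Borel set with $P(X\in K)<1$. For $0<\lambda\le1$,
$$\operatorname{odds}P(X\in\lambda K)\le\lambda\operatorname{odds}P(X\in K).$$

b. Let $X\ge0$ have a log-concave density, and put $m(S)=E\min(X,S)$. Then $m(S)+(X-S)^+$ is quasi-regular for every $S\ge0$. In particular, $X$ is quasi-regular. If $F(S)>0$, then also $m(S)\le2E[X\mid X\le S]$.

**Proposition 2.** Let the primary demands be independent with log-concave densities, and assume A1 and A3. Every pure Nash equilibrium $S$ of the game (3) satisfies

$$\frac{W(S)}{W^*}\ge e(\eta)\max\Big\{1-t,\ \frac{1-t^2}{1+2\eta t^2}\Big\}. \tag{10}$$

For $\eta=1$, no valid guarantee exceeds $3/4-t^2$ when $t\le1/2$, or $1-t$ when $t\ge1/2$.

For $\eta=1$ the worst-case efficiency is therefore $3/4-\Theta(t^2)$ as $t\to0$, and (10) is within a factor $4/3$ of the best guarantee for every $t$. The proof uses only first order conditions. It needs neither concavity of the manufacturer's profit nor uniqueness of the equilibrium.

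### 4.2. Stackelberg game and the profit of the leader

Now the manufacturer moves first and chooses both $S_0$ and the wholesale prices $w_i\in[c,p_i]$. The retailers then play a pure Nash equilibrium among themselves. If there are several, the leader selects one, as is usual for a strong Stackelberg equilibrium. Let $\Pi^L$ be the supremum of her profit over these choices.

**Proposition 3.** Let the primary demands be independent and quasi-regular. For every number of retailers, substitution matrix, retail prices and holding costs,

$$\Pi^L\ge\frac{W^*}{3/2+\ln2}. \tag{11}$$

The constant is best possible for quasi-regular demands, even with one retailer and no substitution.

By Lemma 5b, this covers all log-concave densities. The guarantee does not depend on $\eta$, because the leader can use a high wholesale price to restrain a retailer whose customers are worth more elsewhere. Each retailer can earn zero by holding no stock, so (11) also bounds the system profit at a Stackelberg equilibrium.

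## 5. Conclusion and future work

For independent log-concave demands and one round of substitution, we have found the exact worst-case loss from inventory competition when wholesale prices equal cost. It depends on the recapture parameter $\eta$ and does not grow with the size of the network. We have also bounded the further loss caused by wholesale margins, and the profit of a leader who chooses those margins.

Several questions remain open. Proposition 2 does not give the exact worst case for $t>0$. Proposition 3 is shown to be sharp only for quasi-regular demands, and a larger constant may hold for log-concave ones. We have not bounded the efficiency of the Stackelberg game with fixed wholesale prices. Finally, Proposition 1c rules out arbitrary dependence, but its example has negative correlation. Positively correlated demands and repeated substitution are natural next cases.

## Appendices

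### Appendix A: Nash equilibrium

**Proof of Lemma 1.** We have $2N(s)=s+\eta(1-s)^2$. If $\eta\ge1$, then $2I(s)=\eta$, and $N$ is smallest at $s=1-1/(2\eta)$. This gives the second line of (7), and $1/e(\eta)>\eta$.

Let $\eta\le1$. The two lines in the definition of $I$ cross at $v=s(1-\eta)/(1-\eta s)$, so

$$2\big(I(s)-N(s)\big)=\frac{\eta^2s(1-s)^2}{1-\eta s}.$$

With $o=s/(1-s)$, this gives

$$\frac{\eta^2N}{I-N}=(1-\eta)o^2+(2-\eta)o+1+\eta(1-\eta)+\frac\eta o.$$

The right side is strictly convex in $o>0$, with derivative $(o+1)\big(2(1-\eta)o^2+\eta o-\eta\big)/o^2$. The derivative vanishes at $s=s_\eta$, where $\eta=2s^2/(1-3s+4s^2)$. Substituting this expression for $\eta$ yields

$$\frac NI=\frac{(1+s)(1-2s+2s^2)^2}{1-3s+4s^2}=1-2\eta s^2(1-s)<1.$$

This is the first line of (7), and $\delta>0$. ∎

**Proof of Lemma 2.** Define

$$k_s(v)=\begin{cases}\delta(1-v/s)-\big[\eta(1-v)-(1-v/s)\big]^+,&0\le v\le s,\\ \delta\eta(1-v),&s<v\le1.\end{cases}$$

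Inequality (8) says that $\int_0^\infty k_s(F(x))\,dx\ge0$. If $s=1$, then $k_s(v)=(\delta-(\eta-1)^+)(1-v)\ge0$ by Lemma 1. So let $s<1$. By (6),

$$\int_0^1k_{s'}(v)\,dv=(1+\delta)N(s')-I(s')\ge0\qquad\text{for every }s'\in(0,1). \tag{12}$$

We reduce the general case to (12).

*Step 1: signs.* On $[0,s]$ the function $k_s$ is concave, with $k_s(0)=\delta-(\eta-1)^+>0$ and $k_s(s)=-\eta(1-s)<0$. Hence there is $v_1\in(0,s)$ such that $k_s\le0$ on $[v_1,s]$ and $k_s\ge0$ on the rest of $[0,1]$.

*Step 2: comparison.* Let $J(v)=f(F^{-1}(v))$ for $0<v<1$. Since $k_s(0)>0$ and $k_s(1)=0$,

$$\int_0^\infty k_s(F(x))\,dx\ge\int_0^1\frac{k_s(v)}{J(v)}\,dv.$$

The right derivative of $J^{1/3}$ at $v=F(x)$ is $-\frac12$ times the right derivative of $f^{-2/3}$ at $x$. Thus $J^{1/3}$ is concave by A2.

Let $\ell$ be the affine function that agrees with $J^{1/3}$ at $v_1$ and $s$. Then $0<\ell^3\le J$ on $[v_1,s]$, and $\ell^3\ge J>0$ on the rest of $(0,1)$. By Step 1,

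$$k_s/J\ge k_s/\ell^3\quad\text{on }(0,1).$$

Moreover, $\int_0^1(1-v)/J(v)\,dv\le EX<\infty$. Since $J\le\ell^3$ near both endpoints, this forces $\ell(0)>0$ and $\ell(1)>0$.

*Step 3: change of variable.* The map $\phi(v)=\ell(1)v/\ell(v)$ is an increasing bijection of $[0,1]$. Direct calculation gives

$$1-\phi(v)=\frac{\ell(0)}{\ell(v)}(1-v),\qquad 1-\frac{\phi(v)}{\phi(s)}=\frac{\ell(0)}{\ell(v)}\Big(1-\frac vs\Big),\qquad \phi'(v)=\frac{\ell(0)\ell(1)}{\ell(v)^2}.$$

The first two identities show that $k_{\phi(s)}(\phi(v))=\ell(0)k_s(v)/\ell(v)$. Therefore, by (12),

$$\ell(0)^2\ell(1)\int_0^1\frac{k_s(v)}{\ell(v)^3}\,dv=\int_0^1k_{\phi(s)}(u)\,du\ge0.$$

Together with Step 2, this proves (8). ∎

**Proof of Lemma 3.** If $y\ge S$, the left side of (9) is nonpositive, so let $y<S$.

The right side is nondecreasing in $\sigma$ and in $g$. We may therefore replace $\sigma$ by $\min(\sigma,S)$ and then take $g=S-\sigma$. Now $\sigma\le S\le\tau$. Conditioning $X$ on $X\le\tau$ preserves A2 and does not change $E_\sigma$, so we may also take $\tau=\infty$.

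Put $s=F(S)$, and let $\tilde X$ have the distribution function

$$\tilde F(x)=\min\{sF(x)/F(\sigma),\,1\}.$$

This is $X$ conditioned to lie below some level, so it satisfies A2. Also $\tilde F(\sigma)=s$, and $X$ and $\tilde X$ have the same conditional law below $\sigma$.

Since $F$ is log-concave and $S=\sigma+g$, we have $F(x)F(S)\le F(\sigma)F(x+g)$ for $x\le\sigma$, and the reverse inequality for $x\ge\sigma$. Hence

$$F(x+g)\ge\tilde F(x)\quad(x\le\sigma),\qquad F(x+g)\le\tilde F(x)\quad(x\ge\sigma).$$

Integration gives

$$E(\min(X,S)-y)^+\le\int_{y-g}^\sigma\big(1-\tilde F(x)\big)dx,\qquad E(\tilde X-\sigma)^+\le E(X-S)^+.$$

In addition, $E_\sigma(X+g-y)^+=\int_{y-g}^\sigma(1-\tilde F(x)/s)\,dx$. It follows that

$$\begin{aligned}\eta E(\min(X,S)-y)^+-E_\sigma(X+g-y)^+&\le\int_{y-g}^\sigma\Big[\eta\big(1-\tilde F(x)\big)-\Big(1-\frac{\tilde F(x)}s\Big)\Big]dx\\ &\le(\eta-1)^+(g-y)^++\delta E_\sigma X+\delta\eta E(X-S)^+.\end{aligned}$$

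In the last line, the first term bounds the integral over $x<0$. The other terms come from Lemma 2 applied to $\tilde X$ at the level $\sigma$.

The first term vanishes unless $g>y$. In that case $X+g>y$ surely, and the term is at most $\delta g$ by Lemma 1. Rearranging gives (9). ∎

**Proof of Lemma 4.** All quantities in (1) are evaluated at $S$ unless shown otherwise. Choose $z_j\ge S_j$ such that the event $B_j=\{D_j\le z_j\}$ has probability $\beta_j$. Let $y$ be any stock vector, and define

$$\Delta_k=(\min(X_k,S_k)-y_k)^+,$$

$$C_j=E\Big[(D_j-y_j)^++\delta X_j+\delta Y_j\mathbf 1\{D_j>y_j\}\ \Big|\ B_j\Big]\ge0.$$

Since $(X_k-y_k)^+\le Z_k+\Delta_k$, we have $D_j(y)\le D_j+\sum_k\alpha_{kj}\Delta_k$. In (2), count the leftovers only on $B_j$. This gives

$$\frac{\pi_j(y)}{a_j}\le E\big[\min(y_j,D_j(y))\mid B_j\big]\le E\Big[\min(y_j,D_j)+\mathbf 1\{D_j\le y_j\}\sum_k\alpha_{kj}\Delta_k\ \Big|\ B_j\Big].$$

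By (4), $U_j/a_j=E[D_j\mid B_j]$. Using $D_j=X_j+\sum_k\alpha_{kj}Z_k$, we obtain

$$\frac{(1+\delta)U_j-\pi_j(y)}{a_j}\ge C_j-\sum_k\alpha_{kj}E\big[(\Delta_k-\delta Z_k)\mathbf 1\{D_j\le y_j\}\mid B_j\big]. \tag{13}$$

We claim that each expectation in this sum with $k\ne j$ is at most $C_k/\eta$.

The variables $X_k$ and $Y_k$ are independent. Given $B_k$ and $Y_k=g$, the law of $X_k$ is therefore its law given $X_k\le\sigma$, where $\sigma=z_k-g$. Thus $C_k$ is an average of right sides of (9), each with $F_k(\sigma)>0$ and $\sigma+g=z_k\ge S_k$. Also $F_k(S_k)\ge G_k>0$. Lemma 3 now gives

$$E[\Delta_k-\delta Z_k\mid X_k\le\tau]\le C_k/\eta\qquad\text{for every }\tau\in[S_k,\infty]. \tag{14}$$

For $j\ne k$, let $A=B_j\cap\{D_j\le y_j\}$, and fix all primary demands except $X_k$. Then $D_j$ is a continuous nondecreasing function of $(X_k-S_k)^+$. So $A$ is either empty or of the form $\{X_k\le\tau\}$ with $\tau\in[S_k,\infty]$. By independence and (14),

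$$E[(\Delta_k-\delta Z_k)\mathbf 1_A]\le P(A)\,C_k/\eta\le P(B_j)\,C_k/\eta.$$

This proves the claim.

Multiply (13) by $a_j$ and add over $j$. By A1,

$$(1+\delta)\sum_jU_j-W(y)\ge\sum_kC_k\Big(a_k-\frac1\eta\sum_j\alpha_{kj}a_j\Big)\ge0.$$

Taking $y$ to be a maximizer of $W$ completes the proof. ∎

**Proof of Proposition 1.** *Part a.* At an equilibrium, $G_j=\beta_j$ and $\pi_j=U_j$ for every $j$. Apply Lemma 4.

*Part b.* Let $s$ attain the infimum in (6). Take one retailer with $a_1=1$, $\beta_1=s$ and uniform demand on $[0,1]$. Set

$$\alpha_{10}=\min(\eta,1),\qquad \alpha_{01}=0,\qquad a_0=\max(\eta,1),\qquad h_0=\varepsilon,$$

and let $X_0$ be uniform on $[0,\varepsilon]$. Conditions A1 and A2 hold.

If the retailer stocks $y\in[0,1]$ and the direct channel responds optimally, the system earns

$$\int_0^y\Big(1-\frac vs\Big)dv+\eta\int_y^1(1-v)\,dv+O(\varepsilon).$$

At equilibrium $y=s$, which gives $N(s)+O(\varepsilon)$. The best $y$ gives $I(s)+O(\varepsilon)$. The efficiency therefore tends to $e(\eta)$.

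For $\eta\le1$, take instead $n+1$ channels, all with $a_j=1$, $\beta_j=s$ and uniform demand on $[0,1]$. Let $\alpha_{i0}=\eta$ for each retailer, and let all other rates be zero. The variance of $D_0$ is $O(n)$. By stocking $ED_0$, the direct channel earns $ED_0-O(\sqrt n)$, and it cannot earn more than $ED_0$. So the equilibrium profit is $nN(s)+O(\sqrt n)$, while $W^*\ge nI(s)-O(\sqrt n)$.

*Part c.* In both examples, $n=1$, $a_0=a_1=1$, $\alpha_{10}=1$ and $\alpha_{01}=0$.

First let $X_1$ be uniform on $[0,\varepsilon]\cup[1,1+\varepsilon]$, and let $X_0$ be independent and uniform on $[0,\varepsilon]$. Take $\beta_1=1/2+\varepsilon$ and $h_0=\varepsilon$. At equilibrium $S_1>1$, so $D_0\le2\varepsilon$. By (4), $\pi_1=O(\varepsilon)$. Hence $W=O(\varepsilon)$. The stocks $(S_0,S_1)=(1,0)$ earn at least $1/2-\varepsilon$.

Next let $X_1$ have density proportional to $\exp(-x/\varepsilon)$ on $[0,1]$. Put $X_0=1-X_1+\varepsilon\zeta$, where $\zeta$ is independent of $X_1$ and uniform on $[0,1]$. The joint density of $(X_0,X_1)$ is log-concave. Take $\beta_1=P(X_1\le1-\varepsilon)$ and $\beta_0=1-\beta_1$. At equilibrium $S_1=1-\varepsilon$ and $\pi_1\le EX_1\le\varepsilon$. Since $P(D_0\le2\varepsilon)\ge\beta_0$, (4) gives $\pi_0\le2\varepsilon$. The stocks $(1,0)$ earn $1$. ∎

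**Proof of Lemma 5.** *Part a.* Write $X_j=Q_j(\xi_j)$ with independent $\xi_j$. Let $K'$ be the decreasing set of vectors $o$ with $(Q_j(o_j))_j\in K$. Since $Q_j(\xi_j/\lambda)\le Q_j(\xi_j)/\lambda$, the event $X\in\lambda K$ implies $(\xi_j)_j\in\lambda K'$. Let $\chi$ be the indicator of the latter event. Then

$$P(X\in\lambda K)\le P_\lambda:=E\chi=\int_{K'}\prod_j\frac{\lambda}{(1+\lambda o_j)^2}\,do,$$

with equality at $\lambda=1$. Differentiation under the integral gives

$$\lambda\frac{dP_\lambda}{d\lambda}=\sum_jE[\chi(1-2\zeta_j)],$$

where $\zeta_j=\xi_j/(1+\xi_j)$ is uniform on $(0,1)$.

Given the other coordinates, $\chi$ is almost surely the indicator of $\{\zeta_j\le u\}$ for some $u$. The conditional expectation of $\chi(1-2\zeta_j)$ is then $u(1-u)$, which is the conditional variance of $\chi$. The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) states that a square integrable function of independent variables satisfies

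$$\operatorname{Var}\chi\le\sum_jE\operatorname{Var}(\chi\mid\xi_k,\ k\ne j).$$

Hence $\lambda\,dP_\lambda/d\lambda\ge P_\lambda(1-P_\lambda)$. This says that $\operatorname{odds}(P_\lambda)/\lambda$ is nondecreasing, which proves part a.

*Part b.* The hazard rate is nondecreasing, so inside the support

$$F(x)=\int_0^xf(u)\,du\le\frac{f(x)}{1-F(x)}\int_0^x\big(1-F(u)\big)du=\frac{f(x)m(x)}{1-F(x)}. \tag{15}$$

Let $Q(o)=F^{-1}(o/(1+o))$. If $x=Q(o)>S$, then

$$oQ'(o)=\frac{F(x)(1-F(x))}{f(x)}\le m(x)\le m(S)+x-S.$$

Therefore $\big(m(S)+(Q(o)-S)^+\big)/o$ is nonincreasing, which is the first assertion.

Inequality (15) also shows that $m/F$ is nonincreasing. So $x\ge m(x)\ge m(S)F(x)/F(S)$ for $0\le x\le S$. Given $X\le S$, the variable $F(X)/F(S)$ is uniform on $(0,1)$. Hence $E[X\mid X\le S]\ge m(S)/2$. ∎

**Proof of Proposition 2.** Put $r=1-t$.

*Step 1: first order conditions.* By dominated convergence,

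$$\frac{\partial\Pi_i}{\partial S_i}=(a_i-b_i)(1-G_i)-h_iG_i,$$

$$\frac{\partial\Pi_0}{\partial S_0}=a_0(1-G_0)-h_0G_0-\sum_i\alpha_{0i}b_iP(X_0>S_0,\ D_i\le S_i).$$

By A3, the last sum lies between $0$ and $ta_0(1-G_0)$. Each derivative is positive at zero stock, so each vanishes at an equilibrium. Consequently

$$r_j:=\frac{h_j}{a_j}\operatorname{odds}(G_j)\in[r,1]\qquad\text{for every }j.$$

In particular, $0<G_j\le\beta_j$.

*Step 2: the factor $1-t$.* The vector $S$ is an equilibrium of the game with zero wholesale margins and holding costs $h_j/r_j$. These costs lie between $h_j$ and $h_j/r$. By Proposition 1a, $W(S)$ is at least $e(\eta)$ times the integrated profit with holding costs $h_j/r$. We show that this integrated profit is at least $rW^*$.

Let $y$ maximize $W$. For $u\ge0$, define the decreasing set

$$K_{j,u}=\Big\{x\ge0:\ x_j+\sum_k\alpha_{kj}(x_k-y_k)^+\le y_j-u\Big\}. \tag{16}$$

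Then

$$L_j(y)=\int_0^\infty P(X\in K_{j,u})\,du,\qquad L_j(ry)=r\int_0^\infty P(X\in rK_{j,u})\,du.$$

By (5), $q=P(X\in K_{j,u})\le\beta_j$. Lemma 5 gives $P(X\in rK_{j,u})\le rq/(1-tq)\le rq/(1-t\beta_j)$. Since $1-t\beta_j=(ra_j+h_j)/(a_j+h_j)$, integration yields

$$(a_j+h_j/r)L_j(ry)\le r(a_j+h_j)L_j(y).$$

By (2), the stocks $ry$ earn at least $rW^*$ under the holding costs $h_j/r$.

*Step 3: the loss within one channel.* Put $m_k=E\min(X_k,S_k)$ and $M_j=\sum_k\alpha_{kj}m_k$. Fix $j$, let $H$ be the distribution function of $D_j$, and choose $z_j\ge S_j$ with $H(z_j)=\beta_j$. Define $\rho(x)=(h_j/a_j)\operatorname{odds}(H(x))$, which is at most $1$ for $x\le z_j$.

By Lemma 5b, the variable

$$D_j+M_j=X_j+\sum_k\alpha_{kj}(m_k+Z_k)$$

is a nonnegative combination of independent quasi-regular variables. Lemma 5a, applied to half-spaces, shows that $\rho(x)/(x+M_j)$ is nondecreasing on $(-M_j,z_j]$. Thus $\rho(x)\le r_j(x+M_j)/(S_j+M_j)$ for $x\le S_j$, and the reverse inequality holds for $x\ge S_j$.

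The marginal profit of channel $j$ at stock $x$ is $a_j(1-H(x))(1-\rho(x))$. This expression equals $a_j$ for $x<0$. With $T=a_j(1-G_j)(S_j+M_j)$, we get

$$\pi_j+a_jM_j=a_j\int_{-M_j}^{S_j}(1-H)(1-\rho)\,dx\ge T\int_0^1(1-r_jv)\,dv=T\,\frac{2-r_j}2,$$

$$U_j-\pi_j=a_j\int_{S_j}^{z_j}(1-H)(1-\rho)\,dx\le T\int_1^{1/r_j}(1-r_jv)\,dv=T\,\frac{(1-r_j)^2}{2r_j}.$$

Since $r_j(2-r_j)=1-(1-r_j)^2$ and $1-r_j\le t$, it follows that

$$U_j-\pi_j\le\frac{t^2}{1-t^2}(\pi_j+a_jM_j). \tag{17}$$

*Step 4: summation.* From (2) and $G_k\le\beta_k$, we have $\pi_k\ge a_kE[D_k\mid D_k\le S_k]$. Given $Y_k=g$ and $D_k\le S_k$, the expected leftover is

$$\int_0^\infty\frac{F_k(S_k-g-u)}{F_k(S_k-g)}\,du\le\int_0^\infty\frac{F_k(S_k-u)}{F_k(S_k)}\,du,$$

by log-concavity of $F_k$. Hence $\pi_k\ge a_kE[X_k\mid X_k\le S_k]\ge a_km_k/2$, by Lemma 5b. Condition A1 then gives

$$\sum_ja_jM_j\le\eta\sum_ka_km_k\le2\eta W(S).$$

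Add (17) over $j$ and apply Lemma 4:

$$e(\eta)W^*\le\sum_jU_j\le\frac{1+2\eta t^2}{1-t^2}\,W(S).$$

Together with Step 2, this proves (10).

*Step 5: the examples.* Take two retailers, all $a_j=1$, $\alpha_{12}=1$, and no other substitution. Let $X_1$ be uniform on $[0,1]$, and let $X_0$ and $X_2$ be uniform on $[0,\varepsilon]$. With $\gamma=\max(2,1/r)$ and $s$ small, set

$$b_1=0,\qquad b_2=t,\qquad \beta_1=s,\qquad \beta_2=\gamma s.$$

First let $\varepsilon\to0$. Retailer 1 stocks $s$ and earns $s/2$. In the limit, $D_2$ has distribution function $s+x$ on $[0,1-s]$. Retailer 2 chooses the in-stock probability $G_2=r\gamma s/(1-t\gamma s)\ge s$, so

$$\pi_2=\int_s^{G_2}\Big(1-\frac v{\gamma s}\Big)dv.$$

Closing channel 1 shows that $W^*\ge\gamma s/2$. As $s\to0$, the efficiency is therefore at most

$$\frac2\gamma\Big(\frac12+\int_1^{r\gamma}\Big(1-\frac v\gamma\Big)dv\Big)+o(1).$$

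The leading term equals $3/4-t^2$ for $t\le1/2$, and $1-t$ for $t\ge1/2$. ∎

### Appendix B: Stackelberg equilibrium

**Proof of Proposition 3.** Put $R(y)=\sum_ja_jV_j(y)$, which is bounded. For $0<r\le1$, define

$$\mathcal F_r=\{y\ge0:\ h_jG_j(y)\le ra_j(1-G_j(y))\text{ for all }j\},\qquad \Phi(r)=\sup_{y\in\mathcal F_r}R(y).$$

*Step 1: $\Pi^L\ge(1-r)\Phi(r)$.* Given $y\in\mathcal F_r$, let the leader choose $S_0=y_0$ and $b_i=a_i-h_i\operatorname{odds}(G_i(y))$. Then $(1-r)a_i\le b_i\le a_i$. Each $y_i$ satisfies the first order condition of retailer $i$, whose profit is concave in his own stock. So $(y_1,\dots,y_n)$ is an equilibrium among the retailers.

Let $H$ be the distribution function of $D_0(y)$. On $[0,y_0]$ we have $h_0H\le ra_0(1-H)$, and so

$$\pi_0(y)=\int_0^{y_0}\big(a_0(1-H)-h_0H\big)dx\ge(1-r)a_0V_0(y).$$

By (3), the leader earns at least $(1-r)R(y)$.

*Step 2: $\Phi(\lambda r)\ge\lambda\Phi(r)$ for $0<\lambda\le1$.* Let $y\in\mathcal F_r$, and form the sets (16) for this $y$. Then $G_j(\lambda y)=P(X\in\lambda K_{j,0})$, so Lemma 5a gives $\lambda y\in\mathcal F_{\lambda r}$. Also $D_j(\lambda y)\ge D_j(y)$, which implies $V_j(\lambda y)\ge\lambda V_j(y)$.

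*Step 3: $W^*\le\int_0^1\Phi(r)\,dr$.* The function

$$\Omega(r)=\max_y\Big\{rR(y)-\sum_jh_jL_j(y)\Big\}$$

is convex and Lipschitz on $[0,1]$, with $\Omega(0)=0$ and $\Omega(1)=W^*$. If $y^r$ is a maximizer, then $R(y^r)$ is a subgradient of $\Omega$ at $r$. Applying (5) with margins $ra_j$ shows that $y^r\in\mathcal F_r$. Hence $\Omega'(r)\le\Phi(r)$ almost everywhere.

*Step 4: the bound.* Step 1 gives $\Phi(r)\le\Pi^L/(1-r)$ for $r\le1/2$. For $r\ge1/2$, Steps 1 and 2 give $\Phi(r)\le2r\Phi(1/2)\le4r\Pi^L$. By Step 3,

$$W^*\le\Pi^L\Big(\int_0^{1/2}\frac{dr}{1-r}+\int_{1/2}^14r\,dr\Big)=\Big(\ln2+\frac32\Big)\Pi^L.$$

*Step 5: sharpness.* Take one retailer, no substitution, $a_0=a_1=1$, $h_1=h$, and $X_0$ uniform on $[0,\varepsilon]$. Let $X_1=\varphi(h\xi)$, where

$$\varphi(r)=\begin{cases}1/(1-r),&0\le r\le1/2,\\ 4r,&1/2\le r\le1,\\ 8r/(1+r),&r\ge1.\end{cases}$$

The function $\varphi$ is increasing and $\varphi(r)/r$ is nonincreasing. So $X_1$ is quasi-regular. It is also bounded and has a density.

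If $b_1=1-r$ with $r>0$, the retailer stocks $\varphi(r)$. If $r=0$, he stocks at most $\varphi(0)=1$. Since $(1-r)\varphi(r)\le1$ on $[0,1]$, we have $\Pi^L\le1+\varepsilon$.

On the other hand, (4) gives $W^*\ge E[\varphi(h\xi)\mid h\xi\le1]$. As $h\to\infty$, the conditional law of $h\xi$ tends to the uniform law on $[0,1]$. This lower bound therefore tends to $\int_0^1\varphi(r)\,dr=\ln2+3/2$. Letting $\varepsilon\to0$ completes the proof. ∎
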